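\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ju}{\overline{J}}
\newcommand{\Jl}{\underline{J}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Ghost Eigenvectors and Truncated Orthogonalization in the
Decentralized Power Method and ESPRIT Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
In this paper, we ask whether the decentralized power method benefits from
accurate orthogonalization. The method uses $P$ averaging consensus iterations
to multiply by the sample covariance matrix and $P_1$ iterations to remove the
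eigenvectors already found, and its existing analysis takes $P_1\gg P$. We show
that in a large network of statistically homogeneous nodes this choice is
harmful. While $P$ is small compared to the relaxation time of the network, the
method converges to ghosts, i.e., spatially modulated copies of the dominant
eigenvector, and the decentralized ESPRIT algorithm reports the strongest source
in place of all the others. Stopping the orthogonalization early removes the
ghosts. With a suitable $P_1\ll P$ and with array snapshots as initial values,
all signal eigenvectors and all directions-of-arrival (DOAs) are recovered at
every node of any connected network of bounded degree. The total number of
iterations is polylogarithmic in the network size. The transition is sharp. On
rings and tori with $P_1/P\to\kappa$, the eigenvectors whose eigenvalues exceed
$\kappa(1+\kappa)^{-1-1/\kappa}$ times the largest one are recovered, and the
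next one is replaced by a ghost. For $P_1=P$, this is a dynamic range of 6~dB.}

\medskip
{\small\noindent\textbf{keywords:}
decentralized eigendecomposition, power method, deflation, decentralized DOA
estimation, ESPRIT, averaging consensus.}

\section{Introduction}

A sensor network without a fusion center can compute averages with an averaging
consensus (AC) protocol, in which every node repeatedly mixes its value with
those of its neighbors. The price is latency. The number of iterations needed to
agree on an average is governed by the relaxation time of the network, which is
of order $K^2$ for a ring of $K$ nodes.

The decentralized power method (d-PM) \cite{SPK} uses the AC protocol to compute
the eigenvectors of the sample covariance matrix one after another. Each power
method (PM) iteration contains two consensus steps. The first, with $P$ AC
iterations, multiplies by the sample covariance matrix. The second, with $P_1$
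AC iterations, orthogonalizes against the vectors already computed. Combining
the d-PM with ESPRIT \cite{RK} gives the decentralized ESPRIT (d-ESPRIT)
algorithm for DOA estimation in partly calibrated arrays \cite{SPZ13}.

Suleiman, Pesavento and Zoubir \cite{SPZ} analyzed both algorithms under the
assumption $P_1\gg P$. They showed that the d-PM then computes the eigenvectors
of a Hadamard product of the sample covariance matrix with a consensus mask, and
they derived first order expressions for the resulting errors. Other analyses of
decentralized power iterations also treat incomplete consensus as an error which
has to be made small. The cost in \cite{KM} is proportional to the mixing time.
For data partitioned by samples, the methods in \cite{YZ} and \cite{AEM} use, in
each PM iteration, a number of accelerated AC iterations which grows like the
square root of the relaxation time. The alternatives to the d-PM in
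\cite{GXB,FTAP} likewise rely on network-wide averages.

The orthogonalization step exchanges only a few scalars, so running it to high
accuracy looks like a cheap precaution. We ask whether it actually helps. For
large networks of statistically homogeneous nodes, it does the opposite.

The main contribution of this paper is an analysis of the d-PM in which none of
the consensus steps needs to have converged. Let $\alpha_1,\ldots,\alpha_K$ be
the eigenvalues of the AC weighting matrix. We show that each computed
eigenvector leaves behind a family of ghosts, whose eigenvalues are its own
multiplied by $\alpha_k^P(1-\alpha_k^{P_1})$. The next eigenvector is found if
its eigenvalue lies above all the ghosts, and it is lost if it lies below one of
them. Decreasing $P_1$ lowers the ghosts. The second contribution is the
application to large partly calibrated arrays. We prove that polylogarithmically
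many AC iterations suffice on every connected network of bounded degree,
whatever its diameter and relaxation time. In contrast, under the assumptions of
\cite{SPZ} and for uncorrelated sources of unequal power, all DOA estimates on a
ring converge to the DOA of the strongest source for every $P$ from a power of
$\log K$ up to $o(K^2)$.

Our guarantees use the homogeneity of the nodes, which those in
\cite{KM,YZ,AEM} do not require. It is known that the averaging of homogeneous
data is governed by return probabilities rather than by the spectral gap
\cite{BBG}. The closest relative of the ghosts that we know of is the repeated
eigendirections phenomenon in spectral dimensionality reduction, which Blau and
Michaeli \cite{BM} remove by replacing orthogonality with a constraint based on
local smoothing. To our knowledge, neither the ghosts of the d-PM, nor their
removal by truncated consensus, nor the threshold has been described before.

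Section~\ref{sec:model} fixes the measurement model, and Section~\ref{sec:dpm}
recalls the AC protocol and the d-PM. Section~\ref{sec:analysis} contains the
analysis of the d-PM for deterministic data, and Section~\ref{sec:esprit}
applies it to the d-ESPRIT algorithm. The thresholds for rings and tori are
evaluated in Section~\ref{sec:examples}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, $e_i$ for the $i$th unit vector and $\one$ for the all ones
vector of size $K$. For a vector $x$ with one block $x_k$ per node,
$|x|_\infty\eq\max_k\|x_k\|$ and $|x|_2\eq\|x\|/\sqrt K$. The same symbols
denote the induced matrix norms, so that $|B|_2=\|B\|$. The norm
$|B|_*\eq\max\{|B|_\infty,|B^H|_\infty\}$ is submultiplicative. It dominates
$\|B\|$, because $\|B\|^2$ is an eigenvalue of $B^HB$. On
$\C^K\otimes\C^N$, a $K\times K$ matrix acts on the node index and an
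$N\times N$ matrix acts on each block; these two actions commute.

\section{Measurement Model}\label{sec:model}

The $k$th of $K$ nodes observes $z_k(t)\in\C^{M_k}$ for $t=1,\ldots,N$. Let
$z(t)$ be the stacked measurement vector. The sample covariance matrix
$\hat R\eq\frac1N\sum_t z(t)z^H(t)$ has eigenvalues
$\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenvectors
$\hat u_l$. The task is to compute the first $L<N$ of these eigenvectors, with
each node storing its own block. We use the scaled quantities
\[
\lambda_l\eq\hat\lambda_l/\hat\lambda_1,\qquad
g_l\eq\sqrt K\,\hat u_l,\qquad
F_k\eq\sqrt{K/(N\hat\lambda_1)}\;[z_k(1),\ldots,z_k(N)] .
\]
The d-PM depends on the $F_k$ only through the products $F_kF_j^H$. After
multiplying all $F_k$ from the right by one unitary matrix, we may thus assume
that
\begin{equation}\label{eq:Lambda}
\frac1K\sum_{k=1}^KF_k^HF_k=\Lambda\eq\diag[\lambda_1,\ldots,\lambda_N],
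\qquad g_{l,k}=\lambda_l^{-1/2}F_ke_l .
\end{equation}
Note that $\lambda_1=1$. We also define the block diagonal matrices
$\cF\eq\diag[F_1,\ldots,F_K]$ and $G_l\eq\diag[g_{l,1},\ldots,g_{l,K}]$. For
$h\in\C^K$, the vector $G_lh$ is a copy of $g_l$ whose $k$th block is multiplied
by $h_k$.

\section{Averaging Consensus and the Decentralized Power Method}\label{sec:dpm}

\subsection{Averaging Consensus}

One AC iteration multiplies the vector of node values by a weighting matrix $W$.
We assume that the network is connected and that $W$ is symmetric and
stochastic, with diagonal entries at least $1/2$ and with positive off-diagonal
entries exactly on the links. Its eigenvalues then satisfy
$1=\alpha_1>\alpha_2\ge\cdots\ge\alpha_K\ge0$. Exact averaging is written as
$W^\infty\eq\one\one^T/K$.

For all integers $a\ge1$ and $n\ge0$,
\begin{equation}\label{eq:lazy}
|W^a|_*=1,\qquad |W^{a+n}-W^a|_*\le n/\sqrt a .
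\end{equation}
To see the second, classical, bound, write $W=(I+W')/2$ with $W'$ stochastic and
expand $W^{a+1}-W^a$ in powers of $W'$. The moduli of the coefficients sum to
$\max_j\binom aj2^{-a}\le1/\sqrt a$.

\subsection{The Decentralized Power Method}

Suppose that estimates $\tilde g_1,\ldots,\tilde g_{l-1}$ are available, and let
$\tilde G_i$ be the corresponding block diagonal matrices. Starting from an
initial value $x^{(0)}=b_l$, the d-PM performs $Q\ge1$ iterations
\begin{equation}\label{eq:iter}
x^{(q)}=(I-\Pi_l)\,\cF W^P\cF^H x^{(q-1)},\qquad
\Pi_l\eq\sum_{i<l}\tilde G_iW^{P_1}\tilde G_i^H .
\end{equation}
It then normalizes $x_l\eq x^{(Q)}$ using $P_2$ AC iterations,
\begin{equation}\label{eq:norm}
\tilde g_{l,k}=x_{l,k}\Big(\sum_j[W^{P_2}]_{k,j}\|x_{l,j}\|^2\Big)^{-1/2},
\end{equation}
with the convention $0/0=0$. The output is $\tilde u_l=\tilde g_l/\sqrt K$. Up
to a positive factor in (\ref{eq:iter}), which cancels in (\ref{eq:norm}), this
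is the algorithm of \cite{SPK} as described in \cite[Sec.~3.2]{SPZ}. In
particular, $\cF W^P\cF^H$ is a multiple of the masked covariance matrix of
\cite[Theorem~1]{SPZ}. At most $L(QP+QP_1+P_2)$ successive AC iterations are
needed. We take $P$, $P_1$ and $P_2$ to be positive and even, and we allow
$P_1=\infty$ and $P_2=\infty$.

The error is measured at the worst node, up to one global phase per vector:
\[
\delta_l\eq\max_{i\le l}\ \min_{\phi}|\tilde g_i-e^{\jmath\phi}g_i|_\infty,
\qquad\delta_0\eq0 .
\]

\section{Performance Analysis of the Decentralized Power Method}
\label{sec:analysis}

We first reduce each stage of the d-PM to a conventional PM for a Hermitian
matrix with a known approximate spectrum. From this reduction we obtain an error
bound and its converse.

\subsection{Assumptions}

Let $Y_k\eq[F_k,b_{1,k},\ldots,b_{L,k}]$ collect the data and the initial values
of the $k$th node. We make two assumptions.
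\begin{itemize}
\item[B1:] $\lambda_L>0$, and $\lambda_{l+1}\le\tau\lambda_l$ for some
$\tau\in(0,1)$ and all $l\le L$.
\item[B2:] There are numbers $\mu,\eta$ and an integer $P_0\ge1$ such that, for
every $k$,
\begin{equation}\label{eq:hom}
\|Y_k\|_F^2\le\mu,\qquad
\Big\|\sum_j\big([W^{P_0}]_{k,j}-\tfrac1K\big)Y_j^HY_j\Big\|_F\le\eta .
\end{equation}
\end{itemize}
Assumption B2 says that the data near each node are representative of the whole
network. It does not require $\alpha_2^{P_0}$ to be small. It implies $\mu\ge1$,
and by convexity (\ref{eq:hom}) remains true for every exponent larger than
$P_0$. Define
\begin{equation}\label{eq:eps}
P_*\eq\tfrac12\min\{P,P_1,P_2\},\qquad
\eps\eq7\mu\,(P_0^2/P_*)^{1/6}+\sqrt{2\mu\eta},\qquad
\eps_l\eq\eps+\delta_{l-1}.
\end{equation}
If $\eps\le1$, then $P_0\le P_*$ and $\eta\le\eps$. In this section and in
Appendices~\ref{app:success} and~\ref{app:ghost}, $C\ge1$ denotes a constant
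which may change from line to line. It depends only on $L$, $\tau$ and a lower
bound for $\lambda_L$, and in particular not on $K$, $N$ or $W$.

\subsection{Error Bounds for the Decentralized Power Method}

Write $\cF^H\cF=\Lambda+\cE$, where $\cE$ is block diagonal with blocks
$E_k\eq F_k^HF_k-\Lambda$. The matrix $\cE$ is not small, but it becomes small
when it is placed between two consensus steps. This is a quantitative instance
of the averaging principle for Markov chains, cf.~\cite{Kurtz}.

\begin{lem}\label{lem:avg}
Under Assumption B2, $|W^a\cE W^b|_*\le\eps$ for all $P_*\le a,b\le\infty$.
\end{lem}

\begin{proof}
By (\ref{eq:lazy}), it suffices to bound the norm $|\cdot|_\infty$ of the
Hermitian matrix $W^{P_*}\cE W^{P_*}$. Since $\|E_k\|_F\le2\mu$, it follows from
(\ref{eq:lazy}) that this matrix is within $2\mu n/\sqrt{P_*}$ of
\[
\mathcal T\eq\frac1n\sum_{i=1}^nW^{P_*+i}\,\cE\,W^{P_*+n-i}.
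\]
Let $k_0=k,k_1,k_2,\ldots$ be the Markov chain with transition matrix $W$. For
any block vector $y$,
\[
(\mathcal Ty)_k=\E\big[\bar E\,y_{k_{2P_*+n}}\big],\qquad
\bar E\eq\frac1n\sum_{i=1}^nE_{k_{P_*+i}} .
\]
Hence $\|(\mathcal Ty)_k\|\le|y|_\infty(\E\|\bar E\|_F^2)^{1/2}$. Expand
$\|\bar E\|_F^2$ into $n^2$ inner products. At most $2P_0n$ of them have indices
which differ by less than $P_0$, and each of these is at most $4\mu^2$ in
modulus. For each of the others, conditioning on the earlier state and using
(\ref{eq:hom}) bounds the modulus of the expectation by $2\mu\eta$. Therefore
\[
|W^{P_*}\cE W^{P_*}|_\infty\le
2\mu n/\sqrt{P_*}+\mu\sqrt{8P_0/n}+\sqrt{2\mu\eta}.
\]
The choice $n=\lceil(P_0P_*)^{1/3}\rceil$ proves the lemma.
\end{proof}

Let $X\eq\cF W^{P/2}$, let $S_l\eq\sum_{i<l}e_ie_i^T$, and let
$B_l\eq W^{P/2}(I-S_lW^{P_1})$. The central quantities of the analysis are
\begin{equation}\label{eq:gamma}
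\Phi\eq W^P(I-W^{P_1}),\qquad
\gamma\eq\|\Phi\|=\max_{k\ge2}\ \alpha_k^P\,(1-\alpha_k^{P_1}).
\end{equation}
We call $\gamma$ the ghost level.

\begin{thm}\label{thm:equiv}
The $l$th stage of the d-PM yields
\begin{equation}\label{eq:H}
x_l=(I-\Pi_l)X\,H_l^{Q-1}X^Hb_l,\qquad H_l\eq X^H(I-\Pi_l)X .
\end{equation}
Let $D_l\eq\Phi\otimes\Lambda S_l+W^P\otimes\Lambda(I-S_l)$. Under Assumptions
B1 and B2, if $l\le L$ and $\eps_l\le1$, then
\begin{equation}\label{eq:approx}
|(I-\Pi_l)X-\cF B_l|_*\le C\mu\,\eps_l,\qquad
|H_l-D_l|_*\le C\mu^{3/2}\eps_l .
\end{equation}
Moreover, $|H_1-D_1|_*\le\eps$ and $\|X\|^2\le1+\eps$.
\end{thm}

\begin{proof}
Eq.~(\ref{eq:H}) follows from $\cF W^P\cF^H=XX^H$. Let $\Pi_l^0$ be defined like
$\Pi_l$, with $g_i$ in place of $\tilde g_i$. Global phases do not affect
$\Pi_l$, and $|G_i|_*\le\sqrt{\mu/\lambda_i}$. Thus
$|\Pi_l-\Pi_l^0|_*\le C\sqrt\mu\,\delta_{l-1}$. With
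$\Lambda_l^-\eq\sum_{i<l}\lambda_i^{-1}e_ie_i^T$, Eq.~(\ref{eq:Lambda}) gives
$\Pi_l^0=\cF\Lambda_l^-W^{P_1}\cF^H$. Consequently,
\[
(I-\Pi_l^0)X=\cF\big(W^{P/2}-\Lambda_l^-W^{P_1}(\Lambda+\cE)W^{P/2}\big)
=\cF B_l-\cF\Lambda_l^-W^{P_1}\cE W^{P/2}.
\]
Since $|\cF|_*$ and $|X|_*$ are at most $\sqrt\mu$, Lemma~\ref{lem:avg} gives
the first bound in (\ref{eq:approx}). For the second, multiply by $X^H$ from the
left and apply Lemma~\ref{lem:avg} to
\[
X^H\cF B_l=D_l+W^{P/2}\cE W^{P/2}(I-S_lW^{P_1}).
\]
For $l=1$, this identity reads $X^HX=D_1+W^{P/2}\cE W^{P/2}$, which proves the
last statement.
\end{proof}

The eigenvector of $D_l$ that the d-PM is meant to find is $\one\otimes e_l$,
with eigenvalue $\lambda_l$. For each $i<l$, the matrix $D_l$ also has the
eigenvalues $\lambda_i\alpha_k^P(1-\alpha_k^{P_1})$, which correspond to copies
of $g_i$ modulated by the eigenvectors of $W$. Exact orthogonalization removes
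only the unmodulated copy. Truncated orthogonalization compares $x^{(q)}$ with
$g_i$ separately in each neighborhood, and so it also suppresses the slowly
modulated copies. The rapidly modulated ones are already damped by $W^P$. The
next two theorems show that the comparison of $\gamma$ with $\lambda_l$ decides
the outcome.

\begin{thm}\label{thm:success}
Let Assumptions B1 and B2 hold, and let $|g_l^Hb_l|/K\ge\beta$ for some
$\beta\in(0,1]$ and all $l\le L$.
\begin{itemize}
\item[(a)] If $l\le L$ and $\gamma\le\lambda_l$, then
$\sin\angle(x_l,\hat u_l)\le C\mu^4Q\beta^{-1}(\eps_l+\tau^Q)$.
\item[(b)] Let $\Gamma\eq\max_{0\le q\le Q}\lambda_L^{-q}|\Phi^q|_\infty$ if
$L\ge2$, and $\Gamma\eq1$ if $L=1$. Then
\begin{equation}\label{eq:success}
\delta_L\le\big(C\mu^4\Gamma^2Q/\beta\big)^L(\eps+\tau^Q)
\end{equation}
whenever the right hand side is at most one. If $P_1\le\lambda_L\sqrt P$, then
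$\Gamma=1$ on every network.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{app:success}.
\end{proof}

We call $x_l$ an \emph{$\omega$-ghost} if $y\eq x_l/\|x_l\|$ satisfies
\begin{equation}\label{eq:ghost}
\max_{j\le L}|\hat u_j^Hy|\le\omega\qquad\text{and}\qquad
\Big\|y-\sum_{i<l}G_ih_i\Big\|\le\omega\quad\text{for some }h_i\in\C^K.
\end{equation}
Thus, a ghost is nearly orthogonal to the whole signal subspace, although it
consists of modulated copies of eigenvectors which were already found. The
normalization (\ref{eq:norm}) only rescales its blocks.

\begin{thm}\label{thm:ghost}
Let Assumptions B1 and B2 hold and let $2\le l\le L$. Suppose that $\nu\ge1$
eigenvalues of $\Phi$ are at least $\lambda_l/\tau^3$. Let $b_l=b'+\sigma\xi$,
where $\sigma>0$ and $\xi$ is a standard complex Gaussian vector, independent of
$b'$, the data and $b_1,\ldots,b_{l-1}$. Put
\[
\omega\eq C\mu^2\Big(\eps_l+\tau^{Q/2}\sqrt{K/(\nu\sigma^2)}\Big).
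\]
Outside an event of probability at most $\tau^Q$, the vector $x_l$ is an
$\omega$-ghost whenever $\omega\le1$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:ghost}.
\end{proof}

Since $\tau$ may be taken arbitrarily close to one,
Theorems~\ref{thm:success}(a) and~\ref{thm:ghost} locate the transition at
$\gamma=\lambda_l$. By (\ref{eq:gamma}), $\gamma$ is nondecreasing in $P_1$.
Hence, once $P_1$ is large enough to make $\eps$ small, further AC iterations in
the orthogonalization move the d-PM toward the ghost regime.

Note that the ghosts need time to grow. On a ring with $P_1=\infty$ and
$P=o(K^2)$, the number $\nu$ is of order $K/\sqrt P$, so the last term in
$\omega$ is small once $Q$ is a large multiple of $\log(\mu P)$.
Theorem~\ref{thm:ghost} makes no claim for smaller $Q$. Indeed,
(\ref{eq:success}) with $\Gamma\le(2/\lambda_L)^Q$ shows that exact
orthogonalization is harmless when $\eps$ is exponentially small in $Q$. With
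$\Gamma=1$, it only has to be polynomially small.

\section{Performance Analysis of the d-ESPRIT Algorithm}\label{sec:esprit}

We now verify Assumption B2 for large partly calibrated arrays and derive the
consequences for DOA estimation.

\subsection{Signal Model}

Each node is a uniform linear subarray of $m\ge2$ sensors with half-wavelength
spacing, and all subarrays have the same orientation. There are $L\ge2$ sources
with distinct DOAs $\theta_l\in(-\pi/2,\pi/2)$, where $L$ may exceed $m$. With
$\psi_l\eq e^{\jmath\pi\sin\theta_l}$, the measurements are
\[
z_k(t)=A_ks(t)+n_k(t),\qquad A_k\eq[a_{k,1},\ldots,a_{k,L}],\qquad
a_{k,l}\eq e^{\jmath\phi_{k,l}}[1,\psi_l,\ldots,\psi_l^{m-1}]^T.
\]
The phases $\phi_{k,l}$ are determined by the unknown position of the subarray.
The signals $s(t)$ and the noise vectors $n_k(t)$ are mutually independent,
circular and Gaussian, with covariance matrices $\Sigma$ and $\sigma^2I$, where
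$\sigma>0$. The eigenvalues of $\Sigma$ are $p_1>\cdots>p_L>0$. For uncorrelated
sources, these are the source powers.

We let $K\to\infty$ with $m$, $\Sigma$, $\sigma$ and the DOAs fixed, and we
assume the following.
\begin{itemize}
\item[C1:] All link weights are at least a fixed $w_0>0$. Such weights exist
whenever the degrees are bounded.
\item[C2:] The vectors $(\phi_{k,1},\ldots,\phi_{k,L})$ are independent of each
other, of the signals and of the noise, and
$\E\,e^{\jmath(\phi_{k,l}-\phi_{k,l'})}=0$ for $l\ne l'$.
\item[C3:] $N/\log K\to\infty$, $Q=\lceil\log^2K\rceil$, and the initial values
are $L$ additional snapshots, $b_l=z(N+l)$.
\end{itemize}
Assumption C2 idealizes subarray positions which are uncertain by many
wavelengths. The initial values in C3 require no communication, and they provide
a common phase reference. Some such reference is needed. If the blocks of $b_1$
were independent and circular, then, given the data, the blocks of $\tilde g_1$
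at nodes more than $2(QP+P_2)$ links apart would have independent uniform
phases.

\subsection{The d-ESPRIT Algorithm}

Let $\Ju$ and $\Jl$ select the first and the last $m-1$ sensors of a subarray,
and let $\tilde U_j\eq[\tilde g_{1,j},\ldots,\tilde g_{L,j}]$. Using $P_3$ AC
iterations, the $k$th node forms \cite{SPZ13,SPZ}
\begin{equation}\label{eq:esprit}
\tilde\Psi_{[k]}=
\Big(\sum_j[W^{P_3}]_{k,j}\,\tilde U_j^H\Ju^H\Ju\tilde U_j\Big)^{-1}
\sum_j[W^{P_3}]_{k,j}\,\tilde U_j^H\Ju^H\Jl\tilde U_j .
\end{equation}
Its DOA estimates are $\sin^{-1}(\arg(\tilde\psi)/\pi)$, where $\tilde\psi$ runs
over the eigenvalues of $\tilde\Psi_{[k]}$. We call the algorithm consistent if
these estimates, suitably ordered, converge to $\theta_1,\ldots,\theta_L$
uniformly in $k$. All limits of random quantities are in probability.

\subsection{Thresholds for DOA Estimation Based on d-ESPRIT}

We call the networks \emph{$d$-dimensional} if, for a fixed $C_0$, each ball of
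radius $r\ge1$ contains at most $C_0r^d$ nodes and
$[W^a]_{k,k}\le C_0(a^{-d/2}+1/K)$ for all $k$ and all $a\ge1$.

\begin{thm}\label{thm:doa}
There is an exponent $c$, depending only on $L$ (and on $d$ in part (c)), such
that the following holds under Assumptions C1--C3 whenever
$P,P_1,P_2,P_3\ge\log^cK$.
\begin{itemize}
\item[(a)] On arbitrary networks, if $P_1\le\frac{p_L}{2p_1}\sqrt P$, then
$\delta_L\to0$ and the d-ESPRIT algorithm is consistent.
\item[(b)] On arbitrary networks, let $\gamma\to\gamma_0$. If
$\gamma_0<p_2/p_1$, then $\sin\angle(x_2,\hat u_2)\to0$. If $\gamma_0>p_2/p_1$,
then $x_2$ is an $o(1)$-ghost.
\item[(c)] On $d$-dimensional networks, let $P_1=O(P)$ and $\gamma\to\gamma_0$,
where $\gamma_0\ne p_l/p_1$ for all $l$. Let $L_0$ be the number of indices with
$p_l/p_1>\gamma_0$. Then $\delta_{L_0}\to0$. If $L_0=L$, the d-ESPRIT algorithm
is consistent. If $L_0<L$, then $x_{L_0+1}$ is an $o(1)$-ghost.
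\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{app:doa}.
\end{proof}

In part (a), one may take $P_1$, $P_2$ and $P_3$ of order $\log^cK$ and $P$ of
order $\log^{2c}K$. Every node then obtains its blocks of the centralized
eigenvectors and all DOAs, with vanishing error, after $O(\log^{2c+2}K)$ AC
iterations. On a ring, this is far fewer than the diameter.

For comparison, we consider the regime of Assumptions A1--A3 of \cite{SPZ}, in
which only $P$ is finite. There, $\tilde u_1,\ldots,\tilde u_L$ are the
principal eigenvectors of $\cF W^P\cF^H$ \cite[Theorem~1]{SPZ}, and
$P_3=\infty$.

\begin{thm}\label{thm:exact}
In this regime, let Assumptions C1 and C2 hold, and let $N/\log K\to\infty$,
$P\ge\log^cK$ and $\Sigma=\diag[p_1,\ldots,p_L]$.
\begin{itemize}
\item[(a)] If $\limsup\alpha_2^P<p_L/p_1$, the d-ESPRIT algorithm is consistent.
\item[(b)] If $\liminf\alpha_L^P>p_2/p_1$, all $L$ DOA estimates converge to
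$\theta_1$.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

For two sources, the two conditions meet at $\alpha_2^P=p_2/p_1$. Note that the
failure in part (b) is caused by a change in the order of the eigenvalues. It is
therefore not visible in an expansion around the true eigenvectors, such as the
one in \cite{SPZ}.

\section{Numerical Examples}\label{sec:examples}

Consider the torus with $K=n^d$ nodes, self-weights $1/2$ and link weights
$1/(4d)$. The case $d=1$ is the ring. Define
\[
\bar\gamma(\kappa)\eq\max_{0\le y\le1}y(1-y^\kappa)
=\kappa\,(1+\kappa)^{-1-1/\kappa}.
\]

\begin{cor}\label{cor:torus}
On the torus, if $P=o(n^2)$ and $P_1/P\to\kappa\in(0,\infty)$, then
Theorem~\ref{thm:doa}(c) applies with $\gamma_0=\bar\gamma(\kappa)$.
\end{cor}

\begin{proof}
The eigenvalues of $W$ are $1-\frac1d\sum_{i=1}^d\sin^2(\pi j_i/n)$ with
$0\le j_i<n$. Therefore
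\[
[W^a]_{k,k}\le\Big(\frac1n\sum_{j=0}^{n-1}e^{-(a/d)\sin^2(\pi j/n)}\Big)^d
\le\big(1/n+O(a^{-1/2})\big)^d ,
\]
and the torus is $d$-dimensional. By (\ref{eq:gamma}),
$\gamma\le\bar\gamma(P_1/P)$. Conversely, fix $y\in(0,1)$, and take
$j_1=\lfloor(n/\pi)\sqrt{d\log(1/y)/P}\rfloor$ and $j_i=0$ for $i>1$. Then
$j_1\to\infty$ and $j_1/n\to0$, so the $P$th power of this eigenvalue tends to
$y$. Hence $\liminf\gamma\ge y(1-y^\kappa)$.
\end{proof}

The d-PM thus has a dynamic range of $-10\log_{10}\bar\gamma(\kappa)$~dB, which
depends neither on the dimension nor on $P$ itself. The following values are
computed from this formula.
\begin{center}
\begin{tabular}{l|cccccc}
$\kappa=P_1/P$ & 10 & 2 & 1 & 0.5 & 0.1 & 0.01\\\hline
$\bar\gamma(\kappa)$ & 0.715 & 0.385 & 0.250 & 0.148 & 0.035 & 0.0037\\
dynamic range (dB) & 1.5 & 4.1 & 6.0 & 8.3 & 14.6 & 24.4
\end{tabular}
\end{center}
As an example, take a ring and two uncorrelated sources with $p_1=2p_2$. Here
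$\alpha_2=\cos^2(\pi/K)$. With exact orthogonalization,
Theorem~\ref{thm:exact} places the transition to finding the second source at
$P\sim K^2\log2/\pi^2$. With $P_1=P$, Corollary~\ref{cor:torus} shows that both
sources are found as soon as $P\ge\log^cK$.

\section{Conclusions}

We analyzed the d-PM without assuming that any of its consensus steps has
converged. In a large homogeneous network, its outcome is decided by the ghost
level $\max_k\alpha_k^P(1-\alpha_k^{P_1})$. Accurate orthogonalization maximizes
this level, whereas truncated orthogonalization makes the d-PM and the d-ESPRIT
algorithm consistent after polylogarithmically many AC iterations. The exponent
$c$ given by our proofs is large, and we have not studied by simulation at which
network sizes the effect sets in. On networks which are not $d$-dimensional,
Theorem~\ref{thm:doa} gives the exact threshold only for the second eigenvector.
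Whether truncation also restores the DOA estimates when the initial values are
independent across the nodes remains open.

\appendix

\section{Proof of Theorem~\ref{thm:success}}\label{app:success}

\begin{proof}
We treat one stage $l$ in both norms at once, and we drop the index $l$ from
$H_l$, $D_l$ and $\lambda_l$. In part (a), let $p=2$ and $\Gamma=1$. In part
(b), let $p=\infty$. In both cases $|\Phi^q|_p\le\Gamma\lambda^q$ for $q\le Q$
if $l\ge2$, while $\Phi$ does not occur in $D_1$. Hence
\begin{equation}\label{eq:Dq}
|D^q|_p\le2\Gamma\lambda^q,\qquad0\le q\le Q .
\end{equation}
Put $\Xi\eq C\mu^4\Gamma^2Q/\beta$ with a sufficiently large $C$, and assume
that
\begin{equation}\label{eq:small}
\Xi\,(\eps_l+\tau^Q)\le1 .
\end{equation}
In part (a) there is nothing to prove otherwise.

Let $q\eq Q-1$ and $\zeta\eq|H-D|_*\le C\mu^{3/2}\eps_l$. Expand
$H^q=(D+(H-D))^q$ into products. There are $\binom qj$ products with $j$ factors
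$H-D$, and each contains at most $j+1$ powers of $D$. By (\ref{eq:Dq}) and
(\ref{eq:small}),
\begin{equation}\label{eq:Hq}
|H^q-D^q|_p\le2\Gamma\lambda^q\big((1+2\Gamma\zeta/\lambda)^q-1\big)
\le C\Gamma^2Q\,\zeta\lambda^q .
\end{equation}

Next, let $v_0\eq X^Hb_l$ and $f\eq\frac1K\sum_kF_k^Hb_{l,k}\in\C^N$. Assumption
B2 gives $|v_0|_\infty\le\mu$, $\|f\|\le\mu$ and
$|v_0-\one\otimes f|_\infty\le\eta$. The $l$th entry of $f$ is
$f_l=\sqrt\lambda\,g_l^Hb_l/K$, so $|f_l|\ge\sqrt\lambda\,\beta$. Since
$\Phi\one=0$ and $W\one=\one$, Assumption B1 implies
\[
|\lambda^{-q}D^q(\one\otimes f)-f_l\,\one\otimes e_l|_\infty\le\mu\tau^q .
\]
Combining this with (\ref{eq:Dq}) and (\ref{eq:Hq}), we obtain
\[
\lambda^{-q}H^qv_0=f_l\,\one\otimes e_l+r,\qquad
|r|_p\le C\mu^{5/2}\Gamma^2Q\,(\eps_l+\tau^Q)\le1 .
\]
Now apply $(I-\Pi_l)X$. We have $|\cF B_l|_*\le2\sqrt\mu$ and
$\cF B_l(\one\otimes e_l)=\sqrt\lambda\,g_l$. Thus (\ref{eq:H}) and the first
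bound in (\ref{eq:approx}) give
\begin{equation}\label{eq:xl}
x_l=\lambda^{q+1/2}f_l\,(g_l+r'),\qquad
|r'|_p\le C\mu^3\Gamma^2Q\beta^{-1}(\eps_l+\tau^Q).
\end{equation}
As $|g_l|_2=1$, this proves part (a).

For part (b), it remains to treat the normalization. By (\ref{eq:Lambda}) and
(\ref{eq:hom}), the number $\sum_j[W^{P_2}]_{k,j}\|g_{l,j}\|^2$ is within
$\eta/\lambda$ of one. Let
$\rho_k^2\eq\sum_j[W^{P_2}]_{k,j}\|g_{l,j}+r'_j\|^2$. Minkowski's inequality and
(\ref{eq:small}) yield $|\rho_k-1|\le|r'|_\infty+\eta/\lambda\le1/2$. Up to the
phase of $f_l$, we have $\tilde g_{l,k}=(g_{l,k}+r_k')/\rho_k$. Since
$\|g_{l,k}\|\le\sqrt{\mu/\lambda}$, this differs from $g_{l,k}$ by at most
$C\sqrt\mu\,(|r'|_\infty+\eta)$. Hence (\ref{eq:small}) implies
\[
\delta_l\le\Xi\,(\eps+\delta_{l-1}+\tau^Q).
\]
If $(2\Xi)^L(\eps+\tau^Q)\le1$, induction on $l$ shows that (\ref{eq:small})
holds at every stage and that $\delta_l\le(2\Xi)^l(\eps+\tau^Q)$. This is
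(\ref{eq:success}). Finally, $|\Phi|_\infty\le P_1/\sqrt P$ by (\ref{eq:lazy}),
which proves the statement about $\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ghost}}\label{app:ghost}

We use the following form of the Davis--Kahan inequality \cite{DK}. Let $H$ and
$D$ be Hermitian, and let $S$ be an orthogonal projector which commutes with $D$
and satisfies $\|(I-S)D\|\le a$. If the columns of $V$ are orthonormal
eigenvectors of $H$ with eigenvalues at least $b>a$, then
\begin{equation}\label{eq:DK}
\|(I-S)V\|\le\|H-D\|/(b-a).
\end{equation}
This follows by taking norms in $(I-S)V(V^HHV)=D(I-S)V+(I-S)(H-D)V$.

\begin{proof}
We first show that the initial value excites the ghosts, and then that they
dominate. Condition on the data, $b'$ and $b_1,\ldots,b_{l-1}$, which fixes
$H=H_l$. We keep the notation $D$, $\lambda$, $q$, $\zeta$ and $v_0$ of
Appendix~\ref{app:success}.

The matrix $D$ is positive semidefinite, and it contains $\Phi$ as a diagonal
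block. If $\omega\le1$ and the constant in $\omega$ is large enough, then
(\ref{eq:approx}) and Weyl's inequality show that $H$ has $\nu$ eigenvalues
which are at least $\lambda/\tau^2$, and none below $-\lambda/\tau$. We may
therefore assume that $H$ has these two properties.

Let the columns of $V_0$ be $\nu$ principal orthonormal eigenvectors of $H$.
Since $\Pi_l\succeq0$, we have $X^HX\succeq H$. Thus $V_0^Hv_0$ is a complex
Gaussian vector with covariance matrix
$\sigma^2V_0^HX^HXV_0\succeq\sigma^2\lambda I$. Its density is at most
$(\pi\sigma^2\lambda)^{-\nu}$, and a ball of radius $r$ in $\C^\nu$ has volume
$(\pi r^2)^\nu/\nu!\le(e\pi r^2/\nu)^\nu$. Hence, outside an event of
probability at most $\tau^{Q\nu}\le\tau^Q$,
\[
\|V_0^Hv_0\|^2\ge\tau^Q\nu\sigma^2\lambda/e .
\]
Assume this inequality and $\omega\le1$ from now on.

Let $V$ contain all eigenvectors of $H$ with eigenvalues above $\lambda/\tau$,
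and put $v\eq H^qv_0/\|H^qv_0\|$. Since $\|v_0\|\le\mu\sqrt K$,
\[
\|(I-VV^H)v\|\le
\frac{(\lambda/\tau)^q\|v_0\|}{(\lambda/\tau^2)^q\|V_0^Hv_0\|}
\le\omega_0\eq C\mu\,\tau^{Q/2}\sqrt{K/(\nu\sigma^2)}\le\tfrac12 .
\]
Inequality (\ref{eq:DK}) with $S=S_l$, $a=\lambda$ and $b=\lambda/\tau$ now
gives
\begin{equation}\label{eq:Sv}
\|(I-S_l)v\|\le\omega_0+C\zeta .
\end{equation}

By (\ref{eq:H}), $x\eq(I-\Pi_l)Xv$ is a positive multiple of $x_l$. From
$X^Hx=Hv$, $\|Hv\|\ge\lambda/2$ and $\|X\|\le\sqrt2$, we get
$\|x\|\ge\lambda/3$. Since $\cF B_l(I-S_l)=X(I-S_l)$, Eqs.~(\ref{eq:approx}) and
(\ref{eq:Sv}) imply
\[
\|x-\cF B_lS_lv\|\le C(\mu\eps_l+\omega_0+\zeta).
\]
By (\ref{eq:Lambda}), $\cF B_lS_lv$ has the form $\sum_{i<l}G_ih_i$. This proves
the second condition in (\ref{eq:ghost}).

For the first condition, let $j\le L$ and $w_j\eq\one\otimes e_j/\sqrt K$. Then
$\hat u_j=\lambda_j^{-1/2}Xw_j$, and so
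$\hat u_j^Hx=\lambda_j^{-1/2}w_j^HHv$. If $j<l$, then $Dw_j=0$. If $j\ge l$,
then $Dw_j=\lambda_jw_j$ and $S_lw_j=0$. In both cases, (\ref{eq:Sv}) gives
$|w_j^HHv|\le\omega_0+C\zeta$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:doa}}\label{app:doa}

In the remaining appendices, constants may depend on all fixed model parameters.
We first estimate the quantities of Section~\ref{sec:analysis}.

\begin{lem}\label{lem:model}
Let Assumptions C1--C3 hold, and let $P_*\ge\frac12\log^cK$ and
$P_0=\lfloor P_*^{1/4}\rfloor$. With probability tending to one, we may take
\begin{equation}\label{eq:params}
\mu=C\log K,\qquad\eps\le C(\log K)^{2-c/48},\qquad\beta=1/\log K .
\end{equation}
Moreover, $\lambda_l\to p_l/p_1$ for $l\le L$, and $\lambda_{L+1}\to0$. There
are $L\times L$ matrices $\Omega$ with
\begin{equation}\label{eq:Omega}
\max_k\big\|[g_{1,k},\ldots,g_{L,k}]-A_k\Omega\big\|\to0,\qquad
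m\,\Omega^H\Omega\to I .
\end{equation}
If $\Sigma=\diag[p_1,\ldots,p_L]$, all entries of $\Omega e_1$ except the first
tend to zero.
\end{lem}

\begin{proof}
We start with a standard bound on the return probability
$h\eq[W^{2a}]_{k,k}$, namely
\begin{equation}\label{eq:return}
h\le\max\{2/K,\ (4/(w_0a))^{1/3}\}.
\end{equation}
The probability vector $y\eq W^ae_k$ has $\|y\|^2=h$. Its largest entry is
therefore at least $h$, and fewer than $2/h$ entries exceed $h/2$. If
$h\ge2/K$, there is a path with at most $2/h$ links along which $y$ drops by at
least $h/2$. By the Cauchy--Schwarz inequality,
\[
w_0h^3/8\le\sum_{i<j}[W]_{i,j}(y_i-y_j)^2=y^T(I-W)y
\le\max_{0\le\alpha\le1}\alpha^{2a}(1-\alpha)\le1/(2a),
\]
which proves (\ref{eq:return}).

Next, we consider the eigenvectors. Let $A$ be the stacked steering matrix and
$R\eq A\Sigma A^H+\sigma^2I$. Assumption C2 gives $\E A_k^HA_k=mI$ and
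$A^HA/K\to mI$. Given the phases, each entry of $\hat R-R$ is an average of $N$
independent centered subexponential variables. Since $N/\log K\to\infty$,
Bernstein's inequality and a union bound show that the largest entry tends to
zero. Therefore
\[
|\hat R-A\Sigma A^H|_*/K\to0 .
\]
It follows that $\hat\lambda_l/K\to mp_l$ for $l\le L$ and that
$\hat\lambda_{L+1}/K\to0$. Define $\Omega e_l\eq\Sigma A^Hg_l/\hat\lambda_l$,
which is bounded. The equation $g_l=\hat Rg_l/\hat\lambda_l$ gives the first
part of (\ref{eq:Omega}), and the orthonormality of the $\hat u_l$ gives the
second. Substituting (\ref{eq:Omega}) into the definition of $\Omega e_1$ yields
$(\Sigma-p_1I)\Omega e_1\to0$, which proves the last statement of the lemma.
Given the phases and $\hat R$, the variable $g_l^Hb_l/K$ is circular Gaussian
with variance $g_l^HRg_l/K^2\to mp_l$. This justifies the value of $\beta$.

It remains to verify (\ref{eq:hom}). The factor $K/\hat\lambda_1$ in the
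definition of $F_k$ converges, and the unitary rotation does not change
Frobenius norms. We may thus replace $F_k$ by
$N^{-1/2}[z_k(1),\ldots,z_k(N)]$. Gaussian moment bounds and Minkowski's
inequality show that the $L^r$ norm of $\|Y_k\|_F^2$ is at most $Cr$ for
$r\ge2$, uniformly in $N$. Given the source signals, the matrices $Y_k^HY_k$ are
independent, and their mean does not depend on $k$ because $\E A_k^HA_k=mI$. The
weights in (\ref{eq:hom}) sum to zero, so this mean cancels. Their squares sum
to at most $[W^{2P_0}]_{k,k}$.

For independent centered random elements $Z_j$ of a Hilbert space,
symmetrization and the Kahane--Khintchine inequality \cite{LT} give
\[
\Big\|\sum_jZ_j\Big\|_{L^r}^2\le Cr\sum_j\|Z_j\|_{L^r}^2,\qquad r\ge2 .
\]
By Minkowski's inequality in $L^{r/2}$, this also holds for conditionally
independent and conditionally centered elements. Hence the sum in (\ref{eq:hom})
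has $L^r$ norm at most $Cr^{3/2}[W^{2P_0}]_{k,k}^{1/2}$. Take $r=\log K$. By
Markov's inequality, a random variable exceeds $e^2$ times its $L^r$ norm with
probability at most $K^{-2}$. A union bound over $k$ and (\ref{eq:return}) give
\[
\mu=C\log K,\qquad\eta\le C(\log K)^{3/2}\big(P_0^{-1/6}+K^{-1/2}\big).
\]
Inserting these values into (\ref{eq:eps}) yields the bound on $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doa}]
Fix $\tau<1$ larger than all ratios $p_{l+1}/p_l$. In parts (b) and (c), also
choose it such that $\gamma_0\tau^3>p_l/p_1$ for every $l$ with
$\gamma_0>p_l/p_1$. Then Assumption B1 holds with probability tending to one,
and $\tau^Q$ decays faster than any power of $K$. By (\ref{eq:params}),
$\mu^4Q/\beta\le C\log^7K$.

Suppose that Theorem~\ref{thm:success}(b) is applied to the first $L'\le L$
vectors and that the corresponding $\Gamma$ is bounded by a fixed power of
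$\log K$. If $c$ is large enough, (\ref{eq:success}) and (\ref{eq:params}) give
\begin{equation}\label{eq:delta}
\eps+\delta_{L'}\le(\log K)^{-8}.
\end{equation}
If in addition $L'<L$ and $\gamma_0>p_{L'+1}/p_1$, then Theorem~\ref{thm:ghost}
applies at stage $L'+1$ with $\nu=1$, where $\sigma\xi$ is the noise in the
snapshot $b_{L'+1}$. By (\ref{eq:delta}), it shows that $x_{L'+1}$ is an
$o(1)$-ghost.

In part (a), $\Gamma=1$ with probability tending to one, so (\ref{eq:delta})
holds with $L'=L$. In part (b), (\ref{eq:delta}) holds with $L'=1$, and the two
claims follow from Theorem~\ref{thm:success}(a) and the preceding paragraph.

In part (c), $P_1=O(P)$ implies $\gamma_0<1$, so $L_0\ge1$. We have to bound
$\Gamma$ for $L'=L_0$. Let $\lambda\eq\lambda_{L_0}$, which is at least $\gamma$
with probability tending to one. Let $1\le q\le Q$ and
\[
r^2\eq2Q(P+P_1)\big(Q\log(2/\lambda)+\log(2K)\big)\le CP\log^4K .
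\]
The $k$th row of $\Phi^q$ has Euclidean norm at most
$\gamma^{q-1}[W^{2P}]_{k,k}^{1/2}$. By the Cauchy--Schwarz inequality, the
moduli of its entries within distance $r$ of $k$ sum to at most
\[
\gamma^{q-1}\big(\min\{K,C_0r^d\}\,[W^{2P}]_{k,k}\big)^{1/2}
\le C\lambda^q\log^dK .
\]
For the other entries, we use the Carne--Varopoulos bound \cite{Carne}: every
symmetric stochastic $W$ satisfies
$[W^a]_{k,j}\le2\exp(-\mathrm{dist}(k,j)^2/(2a))$. The matrix $\Phi^q$ is a
linear combination of powers $W^a$ with $a\le Q(P+P_1)$, and the moduli of the
coefficients sum to $2^q$. The entries beyond distance $r$ thus contribute at
most $2^q(\lambda/2)^Q\le\lambda^q$. Hence $\Gamma\le C\log^dK$, and
(\ref{eq:delta}) holds with $L'=L_0$.

Finally, we show that $\delta_L\to0$ implies consistency. By (\ref{eq:Omega}),
$\tilde U_j=A_j\tilde\Omega+o(1)$ uniformly in $j$, where $\tilde\Omega$ differs
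from $\Omega$ by the phases of its columns. Assumption C2, Hoeffding's
inequality and (\ref{eq:return}) give, uniformly in $k$,
\[
\sum_j[W^{P_3}]_{k,j}\,A_j^H\Ju^H\Ju A_j\to(m-1)I .
\]
Since $\Jl A_j=\Ju A_j\diag[\psi_1,\ldots,\psi_L]$, Eq.~(\ref{eq:esprit})
becomes
\begin{equation}\label{eq:Psi}
\tilde\Psi_{[k]}=\tilde\Omega^{-1}\diag[\psi_1,\ldots,\psi_L]\,\tilde\Omega+o(1)
\end{equation}
uniformly in $k$. The matrices $\tilde\Omega$ and $\tilde\Omega^{-1}$ are
bounded, so the eigenvalues converge to $\psi_1,\ldots,\psi_L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
The initial values play no role here, so Lemma~\ref{lem:model} applies with
$P_*=P/2$. By Theorem~\ref{thm:equiv}, $H_1=X^HX$ is within $\eps=o(1)$ of
$D_1=W^P\otimes\Lambda$, whose eigenvalues are $\alpha_k^P\lambda_i$. The $L$
largest eigenvalues of $H_1$ are bounded away from zero. The orthonormal matrix
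$\tilde U\eq[\tilde u_1,\ldots,\tilde u_L]$ of principal eigenvectors of $XX^H$
is therefore
\[
\tilde U=XV(V^HH_1V)^{-1/2},
\]
where $V$ contains $L$ principal orthonormal eigenvectors of $H_1$ and the last
factor is bounded.

In part (a), let $S$ project onto the span of
$\one\otimes e_1,\ldots,\one\otimes e_L$. Inequality (\ref{eq:DK}) with
$a=\max\{\alpha_2^P,\lambda_{L+1}\}$ and $b=\lambda_L-\eps$ gives
$\|(I-S)V\|\to0$. Since $X(\one\otimes e_l)=\sqrt{\lambda_l}\,g_l$, it follows
from (\ref{eq:Omega}) that $\|\tilde U-A\tilde\Omega/\sqrt K\|\to0$ for some
$\tilde\Omega$ with $m\tilde\Omega^H\tilde\Omega\to I$. With $P_3=\infty$, this
again gives (\ref{eq:Psi}).

In part (b), the $L$ largest eigenvalues of $H_1$ are at least
$b=\alpha_L^P-\eps$. Inequality (\ref{eq:DK}) with $S=S_2$ and $a=\lambda_2$
gives $\|(I-S_2)V\|\to0$. Hence $\|\tilde U-G_1Z\|\to0$ for some $K\times L$
matrix $Z$ of bounded norm. By Lemma~\ref{lem:model}, $G_1$ is within $o(1)$ of
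a unimodular multiple of the isometry
$\mathcal A\eq m^{-1/2}\diag[a_{1,1},\ldots,a_{K,1}]$. Absorbing the phase into
$Z$, we get $\|\tilde U-\mathcal AZ\|\to0$, and thus $Z^HZ\to I$. The two sums
in (\ref{eq:esprit}) then converge to $\frac{m-1}mI$ and $\frac{m-1}m\psi_1I$,
respectively. Therefore $\tilde\Psi_{[k]}\to\psi_1I$.
\end{proof}

\end{document}
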